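\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\begin{center}
{\bf\LARGE The bias-variance formula for ridge regression:\\[4pt] A missing term and a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yilmaz and Heckel explain regularization-wise double descent with a theorem that bounds the distance between the risk of ridge regression and a sum of bias-variance curves. We show that this bound is false as stated: in fixed dimension it decays like $1/n$, while the risk fluctuates at order $1/\sqrt n$. We then give a short proof of the theorem with one explicit term added. The result holds for all sample sizes and dimensions, at a higher confidence level, and without the original logarithmic factor. Up to constants, no smaller addition gives a valid bound. The proof consists of one exact identity, Markov's inequality, and the classical distribution of the least squares error, which we also derive. It uses no matrix concentration and no exponential tail bound.
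\end{abstract}

\section{Introduction}

The test error of an $\ell_2$-regularized model can have several local minima as the regularization strength varies. Yilmaz and Heckel~\cite{YH22} trace this effect to features of different scales. Each feature contributes its own bias-variance curve, and a sum of such curves can descend twice. Their main theorem supports this explanation by comparing the risk of ridge regression on Gaussian data with that sum.

The argument in~\cite{YH22} passes through an auxiliary estimator. It combines a spectral norm bound for Wishart matrices, a union bound over Gaussian tails, and two applications of sub-exponential concentration. In this paper we look for a simpler route. The stated inequality turns out to be false, so it cannot be proved verbatim, and we prove its smallest correction. We make three contributions:
\begin{itemize}
\item We show that the original bound, at the original confidence level, is valid once an explicit mean-zero term is subtracted from the risk. This term is of order $1/\sqrt n$, and adding its size to the bound corrects the theorem (Theorem~\ref{thm:main}).

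\item We prove this by elementary means. The main observation is that the norm of the random resolvent, multiplied by the norm of the population bias, is bounded deterministically. Frobenius norms and a comparison with least squares then take care of the noise.

\item We give a counterexample to the original statement with two features (Proposition~\ref{prop:false}). We also show that the added term cannot be reduced for any choice of parameters, which determines when the original inequality does hold (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Related works}

The proof in~\cite{YH22} is modeled on an analysis of early stopping by the same authors~\cite{HY20}. We are not aware of another proof of their theorem, or of an earlier correction.

The work closest to ours in method is that of Hsu, Kakade, and Zhang~\cite{HKZ14}. We use their splitting of the error into regularization bias, random design bias, and noise~\cite[Proposition~3]{HKZ14}. Controlling the noise contribution through the Frobenius norm of the covariance error also appears there~\cite[Theorem~2]{HKZ14}. Their results are upper bounds on the risk, rely on matrix and vector concentration, and require more samples than the effective dimension. Mourtada and Rosasco~\cite{MR22} showed that matrix concentration can be avoided, by an exchangeability argument that bounds the expected risk from above for bounded features. The statement considered here is two-sided and concerns the realized risk.

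Hastie et al.~\cite{HMRT22} and Cheng and Montanari~\cite{CM22} use random matrix theory to approximate the risk in high dimensions, with an effective regularization parameter in place of $\lambda$. The former point out that fluctuations of order $1/\sqrt n$ are to be expected. In fixed dimension and for coefficients of order $1/\sqrt n$, Montiel Olea et al.~\cite{MO26}, building on Knight and Fu~\cite{KF00}, obtain the bias-variance formula as an asymptotic approximation of the expected risk.

Finally, the least squares error under a Gaussian design is a ratio of independent chi-squared variables. This is a form of Hotelling's $T^2$ distribution; see Breiman and Freedman~\cite{BF83} for its use in regression.

\section{Ridge regression risk and its fluctuations}

We first recall the setting and the claim of~\cite{YH22}. We then state the corrected theorem and show that the correction is needed. The proofs are in the appendix. Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, and $\norm{\cdot}_F$ is the Frobenius norm.

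\subsection{Data model and risk}

We observe $n$ independent examples $y_j=\ip{x_j}{\theta^\ast}+z_j$, where $x_j\sim\mathcal N(0,\Sigma^2)$ and $z_j\sim\mathcal N(0,\sigma^2)$ are independent and $\Sigma=\diag(\sigma_1,\dots,\sigma_d)$ has positive diagonal. For $\lambda>0$, the ridge estimator and its mean-squared prediction risk are
\[
\hat\theta_\lambda=\arg\min_\theta\ \frac1{2n}\sum_{j=1}^n(\ip{x_j}{\theta}-y_j)^2+\frac\lambda2\norm{\theta}^2,
\qquad
R=\sigma^2+\norm{\Sigma(\hat\theta_\lambda-\theta^\ast)}^2 .
\]
These are the conventions used in the proofs of~\cite{YH22}.\footnote{The main text of~\cite{YH22} omits the factor $1/n$ in the loss, which formula~\eqref{eq:barR} requires, and also writes $\Sigma$ for the covariance itself. The counterexample in Proposition~\ref{prop:false} applies under each of these readings.}

Let $G\in\reals^{n\times d}$ have rows $\Sigma^{-1}x_j/\sqrt n$, so that its entries are iid $\mathcal N(0,1/n)$, and let $w=(z_1,\dots,z_n)/\sqrt n$. With $\smin$ and $\smax$ the smallest and largest $\sigma_i$, set
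\[
\Delta=G^TG-I,\quad
\beta=\Sigma\theta^\ast,\quad
D=\Sigma^2(\Sigma^2+\lambda I)^{-1},\quad
b=(I-D)\beta,\quad
\rho=\frac{\smax^2}{\smin^2+\lambda}.
\]
Thus $D$ contains the shrinkage factors, and $-b$ is the error of the population ridge solution in whitened coordinates.

\subsection{Risk of the ridge regression estimator}

The sum of bias-variance curves studied in~\cite{YH22} is
\begin{equation}\label{eq:barR}
\bar R=\sigma^2+\sum_{i=1}^d\frac{\lambda^2\sigma_i^2(\theta_i^\ast)^2+\sigma_i^4\sigma^2/n}{(\sigma_i^2+\lambda)^2}
=\sigma^2+\norm b^2+\frac{\sigma^2}n\tr D^2 .
\end{equation}
Theorem~1 of~\cite{YH22} asserts that, for a numerical constant $c$ and with probability at least $p_{n,d}=1-2d^{-5}-2de^{-n/8}-e^{-d}-2e^{-32}$,
\begin{equation}\label{eq:claim}
|R-\bar R|\le cB,
\qquad
B=\rho^4\frac dn\left((\rho^{-1}+1)\norm\beta+\frac{d\log d}{\sqrt n}\sigma\right)^2+\frac{\sqrt d}n\sigma^2 .
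\end{equation}
The assertion is empty for $d=1$, since $p_{n,1}<0$. We work with
\[
B_0=\rho^2\frac dn\norm\beta^2+\frac{\sigma^2}n\left(\sqrt d+\rho^4\frac{d^3}n\right),
\]
which satisfies $B_0\le3B$ for $d\ge2$, because $(\log 2)^2>1/3$. The term missing from~\eqref{eq:claim} and its size are
\[
Z=-2\ip{Db}{\Delta b+G^Tw},
\qquad
T=\norm{Db}\sqrt{\frac{\norm b^2+\sigma^2}n}.
\]

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $c_\delta$, depending only on $\delta$, such that for all $n,d\ge1$ and all $\theta^\ast,\Sigma,\sigma,\lambda$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|R-\bar R-Z|\le c_\delta B_0
\qquad\text{and}\qquad
|Z|\le c_\delta T .
\end{equation}
In particular, there is a numerical constant $c$ such that for $d\ge2$, with probability at least $1-2e^{-32}>p_{n,d}$,
\begin{equation}\label{eq:corrected}
|R-\bar R|\le c\,(B+T).
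\end{equation}
\end{theorem}

Since $\norm{D(I-D)}\le1/4$, the new term obeys $T\le\norm\beta(\norm\beta+\sigma)/(4\sqrt n)$ for every $d$ and $\lambda$. The risk therefore still approaches $\bar R$ as $n$ grows, and the explanation of double descent in~\cite{YH22} stands.

Our $c_\delta$ is polynomial in $1/\delta$, so the constant $c$ is very large. Appendix~\ref{app:constant} shows that any proof must give a very large constant, because the statement does not exclude $n=d$.

\subsection{Why the additional term is needed}

The original inequality fails even when $d/n$ is arbitrarily small.

\begin{proposition}\label{prop:false}
Let $d=2$, $\Sigma=I$, $\lambda=1$, $\theta^\ast=(1,0)$, and $\sigma=0$. For every constant $c$,
\[
\limsup_{n\to\infty}\PP\big(|R-\bar R|\le cB\big)\le\tfrac12,
\qquad\text{whereas}\qquad
\lim_{n\to\infty}p_{n,2}>0.8 .
\]
\end{proposition}

The argument in~\cite{YH22} loses the term $Z$ in two places. The proof of Lemma~1 there bounds the distance between two error vectors, and uses its square as a bound on the difference of their squared norms. The proof of Lemma~3 there applies a tail bound for squares of centered Gaussians to Gaussians with nonzero mean. Each step drops an inner product with the bias.

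\subsection{Relation to the original bound}

The next result shows that $T$ is the only obstruction to~\eqref{eq:claim}.

\begin{proposition}\label{prop:sharp}
\emph{(a)} If $n\ge2$ and $\PP(|R-\bar R|\le t)\ge1/2$, then $T\le8(t+c_{1/4}B_0)$.

\noindent\emph{(b)} If $n\le\rho^2d^2$, then $T\le2B_0$. Hence~\eqref{eq:claim} holds as stated in this range.
\end{proposition}

Suppose that a bound $|R-\bar R|\le c(B+T')$, with some deterministic $T'\ge0$, holds with probability at least $1/2$, where $n,d\ge2$. By part~(a), $B+T$ is then at most a constant multiple of $B+T'$. In this sense~\eqref{eq:corrected} is the smallest correction of~\eqref{eq:claim}. Taking $T'=0$ shows that~\eqref{eq:claim} holds on a family of problems, with a uniform constant and probability at least $1/2$, if and only if $T=O(B)$ on that family. On every such family, Theorem~\ref{thm:main} yields~\eqref{eq:claim} with the full probability $p_{n,d}$.

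Part~(a) also extends the counterexample to any fixed $d\ge2$ and $\sigma\ge0$. For $\Sigma=I$, $\lambda=1$, and $\norm{\theta^\ast}=1$, we have $T\ge1/(8\sqrt n)$ but $B=O(1/n)$.

\section{Conclusion}

The risk of ridge regression on Gaussian data equals the bias-variance formula of Yilmaz and Heckel, plus a mean-zero term of order $1/\sqrt n$, plus a remainder that obeys their bound. Keeping the mean-zero term corrects their theorem. It also shortens the proof, since what remains is a difference of squares that Markov's inequality can control.

\appendix

\section{Discussion and proofs for the ridge regression risk}

\subsection{Origin of the risk expression and of the term $Z$}

Let $L=\lambda\Sigma^{-2}$, $A=(G^TG+L)^{-1}$, and $\tau^2=\sigma^2/n$. Since $D=(I+L)^{-1}$, we have $A^{-1}=D^{-1}+\Delta$, and therefore
\begin{equation}\label{eq:resolvent}
A=D-A\Delta D .
\end{equation}
The normal equations read $\Sigma\hat\theta_\lambda=AG^T(G\beta+w)$. Using $L\beta=D^{-1}b=(A^{-1}-\Delta)b$, we get
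\[
\Sigma(\hat\theta_\lambda-\theta^\ast)=A(G^Tw-L\beta)=-b+A\xi,
\qquad \xi=\Delta b+G^Tw .
\]
Put $r=\Delta Db$. By~\eqref{eq:resolvent}, $Ab=Db-Ar$, so the cross term in $\norm{-b+A\xi}^2$ is $-2\ip{Ab}{\xi}=Z+2\ip{r}{A\xi}$. Completing the square gives the exact identity
\begin{equation}\label{eq:identity}
R-\bar R-Z=(Q-\tau^2\tr D^2)-\norm r^2,
\end{equation}
where
\[
Q=\norm{r+A\xi}^2=\norm{a+AG^Tw}^2,
\qquad a=r+A\Delta b .
\]
Given $G$, the vector $a$ is fixed, and $AG^Tw$ is a centered Gaussian vector with covariance $\tau^2C$, where $C=A(I+\Delta)A$.

\subsection{Proof of Theorem~\ref{thm:main}}

We write $\lesssim$ for an inequality up to a factor that depends only on $\delta$, and $G^+$ for the pseudoinverse of $G$. The following lemma, proved in the next subsection, lists the applications of Markov's inequality that we need.

\begin{lemma}\label{lem:markov}
With probability at least $1-\delta$, all of the following hold:
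\begin{enumerate}
\item[(i)] $|Z|\lesssim T$, \ $\norm\Delta_F^2\lesssim d^2/n$, \ and $\norm{\Delta v}^2\lesssim\frac dn\norm v^2$ for $v\in\{b,Db\}$;
\item[(ii)] $|Q-\tau^2\tr C|\lesssim\norm a^2+\tau^2\norm C_F$;
\item[(iii)] $\norm{G^+w}^2\lesssim\tau^2(d+d^3/n)$.
\end{enumerate}
\end{lemma}

We argue deterministically on this event. From $A^{-1}\succeq L$ and the definitions,
\begin{equation}\label{eq:norms}
\norm A\le\frac{\smax^2}\lambda,
\qquad
\norm b\le\frac{\lambda\norm\beta}{\smin^2+\lambda},
\qquad
\norm D\le\min(1,\rho).
\end{equation}
The factor $\lambda$ cancels in the product of the first two bounds, so $\norm A\norm b\le\rho\norm\beta$. Also $\norm{Db}\le\rho\norm\beta$. Hence (i) gives
\[
\norm r^2+\norm a^2\lesssim\rho^2\frac dn\norm\beta^2\le B_0 .
\]
Set $N=\rho^2d^{3/2}/\sqrt n$, so that $\tau^2(\sqrt d+N^2)\le B_0$. By~\eqref{eq:identity}, it remains to show that
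\begin{equation}\label{eq:goal}
|Q-\tau^2\tr D^2|\lesssim\norm a^2+\tau^2(\sqrt d+N^2).
\end{equation}

\paragraph{Case 1: $\norm A\le2\rho$.}
By~\eqref{eq:resolvent},
\[
C-D^2=A\Delta A+A(A-D)+(A-D)D=A\Delta A-A^2\Delta D-A\Delta D^2 .
\]
With $\norm D\le\min(1,\rho)$ and (i), this yields $\sqrt d\,\norm{C-D^2}_F\le10\rho^2\sqrt d\,\norm\Delta_F\lesssim N$. Consequently $|\tr C-\tr D^2|\lesssim N$ and $\norm C_F\lesssim\sqrt d+N$. Now~\eqref{eq:goal} follows from (ii) and $N\le1+N^2$.

\paragraph{Case 2: $\norm A>2\rho$.}
Here we bound $Q$ and $\tau^2\tr D^2$ separately. The first bound in~\eqref{eq:norms} forces $\lambda<\smin^2$. Thus $2\rho\ge\smax^2/\smin^2\ge\max(1,\norm{AL})$. Since $AG^T=AG^TGG^+=(I-AL)G^+$, we obtain $\norm{AG^Tw}\le4\rho\norm{G^+w}$. By (iii) and $\tr D^2\le\rho^2d$,
\[
Q+\tau^2\tr D^2\lesssim\norm a^2+\tau^2\rho^2(d+d^3/n).
\]
Next, \eqref{eq:resolvent} gives $\norm A\le\rho+\norm A\norm\Delta$, so $\norm\Delta\ge1/2$. By (i), this implies $1\lesssim d^2/n$. Together with $1\le2\rho$, we get $\rho^2(d+d^3/n)\lesssim\rho^4d^3/n=N^2$, and~\eqref{eq:goal} follows.

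\medskip
This proves~\eqref{eq:main}. For~\eqref{eq:corrected}, take $\delta=2e^{-32}$ and use $B_0\le3B$. \qed

\subsection{Proof of Lemma~\ref{lem:markov}}

We apply Markov's inequality seven times, each time with failure probability $\delta/7$.

\medskip\noindent(i) Centered jointly Gaussian variables $U,V$ satisfy $\Var(UV)=\E U^2\,\E V^2+(\E UV)^2\le2\,\E U^2\,\E V^2$. Hence $\E\Delta_{ij}^2\le2/n$. This gives $\E\norm\Delta_F^2\le2d^2/n$ and, by rotation invariance, $\E\norm{\Delta v}^2\le2d\norm v^2/n$ for each fixed $v$. Moreover,
\begin{equation}\label{eq:Zsum}
Z=-\frac2n\sum_{j=1}^n(U_jV_j-\E U_jV_j),
\qquad
U_j=\ip{\Sigma^{-1}x_j}{Db},\quad V_j=\ip{\Sigma^{-1}x_j}{b}+z_j .
\end{equation}
Since $\E U_j^2\,\E V_j^2=nT^2$, we have $\E Z^2\le8T^2$.

\medskip\noindent(ii) Given $G$, the variable $Q$ is the squared norm of a $\mathcal N(a,\tau^2C)$ vector. Its mean is $\norm a^2+\tau^2\tr C$, and its variance is
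\[
4\tau^2a^TCa+2\tau^4\norm C_F^2\le2\big(\norm a^2+\tau^2\norm C_F\big)^2 .
\]
Apply Markov's inequality to the squared deviation from the mean, conditionally on $G$.

\medskip\noindent(iii) Let $k=\min(n,d)$ and $\nu=|n-d|+1$. Let $M=G^TG$ if $n\ge d$, and $M=GG^T$ otherwise. Then $M$ is the Gram matrix of $k$ independent $\mathcal N(0,I/n)$ vectors in dimension $\max(n,d)$. Let $g\sim\mathcal N(0,I_k)$ be independent of $G$. We have the equalities in distribution
\begin{equation}\label{eq:ratio}
\norm{G^+w}^2\ \overset{\mathrm d}=\ \tau^2g^TM^{-1}g\ \overset{\mathrm d}=\ \tau^2\norm g^2(M^{-1})_{11}\ \overset{\mathrm d}=\ \tau^2n\,\chi^2_k/\chi^2_\nu ,
\end{equation}
with independent chi-squared variables. The first follows from the singular value decomposition of $G$, and the second from the rotation invariance of $M$. The third holds because $1/(M^{-1})_{11}$ is the squared distance of the first vector from the span of the other $k-1$.

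Now $\E\chi_k^2=k$, and convexity of $s\mapsto s^{-1/4}$ gives $\E(\chi_\nu^2/\nu)^{-1/4}\le\E|g_1|^{-1/2}<\infty$. Two applications of Markov's inequality yield $\norm{G^+w}^2\lesssim\tau^2nk/\nu$. Finally, $nk/\nu\le2d$ if $n\ge2d$, and $nk/\nu\le nd\le4d^3/n$ otherwise. \qed

\subsection{Proof of Proposition~\ref{prop:false}}

In this example $\bar R=1/4$ and $B=9/(8n)$. The inequality $(2+s)^{-2}\ge(1-s)/4$ holds for $s>-2$ by convexity. Applying it to the eigenvalues of $\Delta$ gives
\[
R=\big[(2I+\Delta)^{-2}\big]_{11}\ge\tfrac14-\tfrac14\Delta_{11}.
\]
Thus $R-\bar R>cB$ whenever $\Delta_{11}<-9c/(2n)$. The probability of this event tends to $1/2$, since $\sqrt{n/2}\,\Delta_{11}$ converges in distribution to a standard Gaussian. On the other hand, $p_{n,2}\to1-\frac1{16}-e^{-2}-2e^{-32}>0.8$. \qed

\medskip
As $\Sigma=I$, it does not matter whether $\Sigma$ denotes the covariance or its square root. If the factor $1/n$ is left out of the loss, then $R=[(I+nG^TG)^{-2}]_{11}\to0$ in probability while $\bar R=1/4$, so~\eqref{eq:claim} fails in that reading too.

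\subsection{Proof of Proposition~\ref{prop:sharp}}

(a) We may assume $T>0$. The correlation $\gamma$ of $U_j$ and $V_j$ in~\eqref{eq:Zsum} is nonnegative, because $\ip{Db}{b}\ge0$. Rescale both variables to unit variance. Their sum and difference are then independent, with variances $2(1\pm\gamma)$. The identity $4UV=(U+V)^2-(U-V)^2$ therefore gives
\[
-\frac ZT\ \overset{\mathrm d}=\ (1+\gamma)\frac{Y-n}{\sqrt n}-(1-\gamma)\frac{Y'-n}{\sqrt n},
\]
where $Y,Y'$ are independent $\chi_n^2$ variables.

The density of $Y$ is at most $1/\sqrt n$. Indeed, for $n=2$ its maximum is $1/2$. For $n\ge3$ and $m=n/2-1$, its maximum is $m^me^{-m}/(2\Gamma(m+1))$, which is at most $(4\pi(n-2))^{-1/2}$ by Stirling's lower bound. Conditioning on $Y'$ shows that $Z/T$ has density at most $1$. By the hypothesis and Theorem~\ref{thm:main} with $\delta=1/4$,
\[
\tfrac14\le\PP\big(|Z|\le t+c_{1/4}B_0\big)\le2(t+c_{1/4}B_0)/T .
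\]

\noindent(b) Let $q=\rho d/\sqrt n\ge1$. Since $\norm{Db}\le\rho\norm\beta$ and $\norm b\le\norm\beta$,
\[
T\le qT\le\rho^2\frac dn\norm\beta\,(\norm\beta+\sigma)\le2\rho^2\frac dn\big(\norm\beta^2+q^2\sigma^2\big)\le2B_0 .
\]
Inequality~\eqref{eq:claim} now follows from~\eqref{eq:corrected} and $B_0\le3B$. \qed

\section{Details on the size of the constant}
\label{app:constant}

Take $n=d=1000$, $\Sigma=I$, $\theta^\ast=0$, and $\sigma=1$, and let $\lambda\to0$. Then $T=0$ and $1-p_{n,d}<3\cdot10^{-14}$. In the limit, $\bar R=2$ and $B<5\cdot10^4$, and $R-1$ is distributed as $\chi^2_{1000}/\chi^2_1$ by~\eqref{eq:ratio}. The event that $\chi^2_{1000}>500$ and $\chi^2_1<10^{-26}$ has probability greater than $7\cdot10^{-14}$, and on this event $R>5\cdot10^{28}$. Hence any constant for which~\eqref{eq:corrected} holds with probability $p_{n,d}$ for all parameters exceeds $10^{23}$, regardless of the method of proof.

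\end{document}
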